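# On the comparison of Carlin & Chib-type samplers for mixture models

Claude

*Autonomous unpublished manuscript*

## A martingale perspective

**Abstract.** Douc, Maire and Olsson showed that, for functions of the index of a mixture model, the asymptotic variance of the Metropolised Carlin & Chib-type (MCC) sampler is at most that of the frozen (FCC) sampler. We give a short, self-contained proof. Up to a boundary term and an arbitrarily small error, a sum along the MCC path is the average of a forward and a backward martingale whose increments have the FCC asymptotic variance. The theorem is then the triangle inequality. The argument also gives a bound for every sample size and allows non-reversible refreshment steps. An example shows that the ordering can fail for functions of the continuous component.

## 1 Introduction

A *mixture model* $\pi^*$ is the joint law of a discrete index $M$ and a typically continuous variable $Z$. When $Z$ nearly determines $M$, the Gibbs sampler seldom changes index. The *pseudo-prior method* of Carlin and Chib [4] addresses this by drawing a candidate value of $Z$ for each of the other indices before selecting a new index.

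Douc, Maire and Olsson [5] studied two variants of this method. The *FCC sampler* keeps the selected candidate, while the *MCC sampler* refreshes it by a Metropolis–Hastings step. Their main result [5, Theorem 5] is that refreshing cannot increase the asymptotic variance of a function of $M$.

Their proof is a reduction to [8, Theorem 4], which extends the ordering of Peskun [9] and Tierney [10] to chains alternating between two reversible kernels. That theorem carries the difficulty. The shortest proofs of it known to us are those of Andrieu [1, Section 3] and of Andrieu and Livingstone [2, Theorem 3.1]. Both embed the alternating chain in a homogeneous chain on a larger space and express a discounted variance through its resolvent. They then interpolate between the two samplers, differentiate the resolvent, and find the sign of the derivative from a symmetry of the adjoint. Finally the discount has to be removed.

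None of these steps is needed to compare the MCC and FCC samplers. Let $P$ be the FCC kernel. For each $P$-transition $y\to\check y$ made by the MCC sampler, write

$$
(g-Pg)(y)+(g-Pg)(\check y)=\{g(\check y)-Pg(y)\}+\{g(y)-Pg(\check y)\}. \tag{1}
$$

The first term on the right is centred given the past. By reversibility, the second is centred given the future. Both statements hold whatever $\pi^*$-preserving moves take place between the $P$-transitions, so the refreshment kernel never enters the calculation.

Identity (1) is the discrete form of the *forward–backward martingale decomposition* of Lyons and Zheng [7]. It is a standard tool for limit theorems: see Wu [11] for non-reversible processes, and [3, Section 2.5] for a recent application to reversible chains. What we add is the observation that, applied to the $P$-transitions only, it proves the comparison in [5]. We use no ordering theorem, and we do not reprove the more general result of [8].

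Section 2 fixes notation and Section 3 recalls the two samplers. Section 4 contains the proof. Section 5, on which the proof does not depend, gives the example concerning the continuous component.

## 2 Preliminaries

### 2.1 Notation

For a probability measure $\mu$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. For a random variable $W$ we also write $\|W\|=(\mathbb E W^2)^{1/2}$.

A Markov kernel $P$ is *$\mu$-reversible* if a pair with law $\mu(dy)P(y,dy')$ is exchangeable. In that case $\mu P=\mu$, and $\langle Pf,g\rangle=\langle f,Pg\rangle$ for $f,g\in L^2(\mu)$.

If a stationary sequence $\{W_k\}$ has absolutely summable autocovariances $c_j$, then by dominated convergence

$$
\frac1N\operatorname{Var}\Big(\sum_{k=1}^N W_k\Big)=c_0+2\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)c_j\;\xrightarrow[N\to\infty]{}\;c_0+2\sum_{j=1}^\infty c_j. \tag{2}
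$$

### 2.2 Mixture models

The target $\pi^*$ is a probability measure on $\mathsf Y=\{1,\dots,n\}\times\mathsf Z$, where $\mathsf Z$ is a measurable space. It has a density $\pi^*(m,z)$ with respect to the product of counting measure and a reference measure $\nu$. All densities on $\mathsf Z$ are taken with respect to $\nu$.

## 3 Carlin & Chib-type samplers for mixture models

Fix probability densities $\rho_1,\dots,\rho_n$ on $\mathsf Z$, the *pseudo-priors*. Define a probability density on $\{1,\dots,n\}\times\mathsf Z^n$ by

$$
\pi(m,u)=\pi^*(m,u_m)\prod_{j\ne m}\rho_j(u_j), \tag{3}
$$

and let $\pi(\cdot\mid u)$ be the conditional law of the index given $u$.

> **Algorithm 1 (FCC sampler).** From the state $(m,z)$:
>
> (i) set $u_m=z$ and draw $u_j\sim\rho_j$ independently for $j\ne m$;
>
> (ii) draw $\check m\sim\pi(\cdot\mid u)$;
>
> (iii) move to $(\check m,u_{\check m})$.

Fix also proposal transition densities $r_1,\dots,r_n$ on $\mathsf Z$, and set

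$$
\alpha_m(z,z')=1\wedge\frac{\pi^*(m,z')\,r_m(z',z)}{\pi^*(m,z)\,r_m(z,z')},
$$

with $\alpha_m(z,z')=1$ if the denominator vanishes.

> **Algorithm 2 (MCC sampler).** From the state $(m,z)$:
>
> (i) obtain $(\check m,\check z)$ by one step of Algorithm 1;
>
> (ii) draw $z'\sim r_{\check m}(\check z,\cdot)$;
>
> (iii) move to $(\check m,z')$ with probability $\alpha_{\check m}(\check z,z')$, and to $(\check m,\check z)$ otherwise.

Let $P$ be the kernel of Algorithm 1, and let $Q$ be the kernel of Steps (ii)–(iii) of Algorithm 2. The MCC kernel is then $PQ$, and $Q$ never changes the index.

## 4 Theoretical results

### 4.1 A variance bound for inhomogeneous Markov chains

In this subsection $\mu$ is a probability measure on any measurable space, and $P$ and $Q$ are any Markov kernels satisfying the following assumption.

**(A1)** $P$ is $\mu$-reversible and $\mu Q=\mu$.

Consider the Markov chain

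$$
Y_0\xrightarrow{\;P\;}\check Y_1\xrightarrow{\;Q\;}Y_1\xrightarrow{\;P\;}\check Y_2\xrightarrow{\;Q\;}Y_2\xrightarrow{\;P\;}\cdots,\qquad Y_0\sim\mu. \tag{4}
$$

Under (A1), every variable in (4) has law $\mu$. For $f\in L^2(\mu)$, put

$$
S_N(f)=\sum_{k=1}^N\{f(Y_{k-1})+f(\check Y_k)\}.
$$

**Theorem 1.** *Assume (A1). Let $f\in L^2(\mu)$ be such that the numbers $c_j=\langle f,P^jf\rangle$ are absolutely summable, and set $\sigma^2=c_0+2\sum_{j\ge1}c_j$. Then, for all $N\ge1$,*

$$
\|S_N(f)\|^2\le 4N\sigma^2 .
$$

*Proof.* For $g\in L^2(\mu)$, let

$$
D_k=g(\check Y_k)-Pg(Y_{k-1}),\qquad D_k'=g(Y_{k-1})-Pg(\check Y_k).
$$

Since $Pg(Y_{k-1})=\mathbb E[g(\check Y_k)\mid Y_{k-1}]$ and the pair $(Y_{k-1},\check Y_k)$ is exchangeable,

$$
\mathbb E[D_k\mid Y_{k-1}]=0,\qquad \mathbb E[D_k'\mid\check Y_k]=0,\qquad \|D_k\|^2=\|D_k'\|^2=\|g\|^2-\|Pg\|^2 .
$$

Let $j<k$. By the Markov property, $D_j$ and $D_k$ are conditionally independent given $Y_{k-1}$, so $\mathbb E[D_jD_k]=0$. Likewise $D_j'$ and $D_k'$ are conditionally independent given $\check Y_j$, so $\mathbb E[D_j'D_k']=0$. By (1),

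$$
S_N(g-Pg)=\sum_{k=1}^N D_k+\sum_{k=1}^N D_k' .
$$

Each of these two sums has orthogonal terms, so the triangle inequality gives

$$
\|S_N(g-Pg)\|^2\le4N\big(\|g\|^2-\|Pg\|^2\big). \tag{5}
$$

Now take $g=f+Pf+\dots+P^{\ell-1}f$, so that $g-Pg=f-P^\ell f$, and let $\ell\to\infty$ with $N$ fixed. Reversibility gives $\langle P^if,P^jf\rangle=c_{i+j}$. Hence

$$
\|S_N(P^\ell f)\|\le2N\|P^\ell f\|=2N\sqrt{c_{2\ell}}\longrightarrow0,
$$

and the left side of (5) tends to $\|S_N(f)\|^2$. On the right side,

$$
\|g\|^2-\|Pg\|^2=\langle f-P^\ell f,\;g+Pg\rangle=\sum_{j=0}^{\ell-1}(c_j+c_{j+1})-\sum_{j=\ell}^{2\ell-1}(c_j+c_{j+1})\longrightarrow\sigma^2 .\qquad\Box
$$

### 4.2 The MCC sampler versus the FCC sampler

We return to the kernels $P$ and $Q$ of Section 3. The next two statements are Theorems 4 and 5 of [5].

**Theorem 2.** *Both samplers leave $\pi^*$ invariant.*

*Proof.* Their kernels are $P$ and $PQ$, and both $P$ and $Q$ preserve $\pi^*$ by Lemma 4 below. $\Box$

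**Theorem 3.** *Let $\{M_k^{\mathrm{MCC}}\}$ and $\{M_k^{\mathrm{FCC}}\}$ be the index sequences of the two samplers, each started from $\pi^*$. Let $h:\{1,\dots,n\}\to\mathbb R$ satisfy*

$$
\sum_{k=1}^\infty\big|\operatorname{Cov}\big(h(M_0^{i}),h(M_k^{i})\big)\big|<\infty,\qquad i\in\{\mathrm{MCC},\mathrm{FCC}\}. \tag{6}
$$

*Then*

$$
\lim_{N\to\infty}\frac1N\operatorname{Var}\Big(\sum_{k=1}^Nh(M_k^{\mathrm{MCC}})\Big)\le\lim_{N\to\infty}\frac1N\operatorname{Var}\Big(\sum_{k=1}^Nh(M_k^{\mathrm{FCC}})\Big). \tag{7}
$$

*Proof.* Put $f(m,z)=h(m)$. After subtracting a constant, we may assume that $\pi^*(f)=0$. Both limits exist by (2). The FCC autocovariances are $c_j=\langle f,P^jf\rangle$, so the right side of (7) is the number $\sigma^2$ of Theorem 1.

By Lemma 4, (A1) holds with $\mu=\pi^*$. The sequence $\{Y_k\}$ in (4) is then the MCC chain. Since $Q$ does not change the index, $f(\check Y_k)=f(Y_k)$, and therefore

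$$
2\sum_{k=1}^Nf(Y_k)=S_N(f)+f(Y_N)-f(Y_0).
$$

Theorem 1 now gives, for every $N\ge1$,

$$
\operatorname{Var}\Big(\sum_{k=1}^Nh(M_k^{\mathrm{MCC}})\Big)\le\big(\sigma\sqrt N+\|f\|\big)^2. \tag{8}
$$

Divide by $N$ and let $N\to\infty$. $\Box$

**Lemma 4.** *The kernel $P$ is $\pi^*$-reversible, and $\pi^*Q=\pi^*$.*

*Proof.* Run Algorithm 1 from $(M,Z)\sim\pi^*$. By (3), Step (i) produces $(M,U)\sim\pi$. Step (ii) therefore makes $M$ and $\check M$ independent and identically distributed given $U$. It follows that the input $(M,U_M)$ and the output $(\check M,U_{\check M})$ are exchangeable, which is the first claim.

The second claim is the usual detailed balance argument. Under $\pi^*$, the accepted moves $(m,z)\to(m,z')$ of $Q$ have density

$$
\pi^*(m,z)\,r_m(z,z')\,\alpha_m(z,z')=\min\{\pi^*(m,z)\,r_m(z,z'),\;\pi^*(m,z')\,r_m(z',z)\},
$$

which is symmetric in $(z,z')$. Rejected moves leave the state unchanged. So $Q$ is $\pi^*$-reversible, and in particular preserves $\pi^*$. $\Box$

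**Remark 5.** The proof of (8) uses only that $Q$ preserves $\pi^*$ and the index. The refreshment may therefore be an exact draw of $Z$ given $M$, or a non-reversible move such as a systematic sweep through the coordinates of $Z$. It may also change from one iteration to the next according to a fixed schedule.

**Remark 6.** Assumption (6) can be dropped if the left side of (7) is read as a $\limsup$. Indeed, (8) uses (6) only for the FCC sampler. Moreover, as for any data augmentation kernel [6], the proof of Lemma 4 gives

$$
\langle g,Pg\rangle=\big\|\mathbb E[g(M,U_M)\mid U]\big\|^2\ge0 .
$$

Thus $c_{2j}=\|P^jf\|^2$ and $c_{2j+1}=\langle P^jf,P(P^jf)\rangle$ are nonnegative. If they are not summable, the equality in (2) and monotone convergence show that the right side of (7) is infinite.

## 5 A numerical illustration

Whether (7) extends to functions of $Z$ is left open in [5, Section 6]. General products of reversible kernels are known to violate such orderings [8, Remark 19]. The following exact computation shows that the two samplers considered here can do so too.

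Let $n=2$, $\mathsf Z=\mathbb R$ and $I_a=[a,a+1)$, and make the following choices:

- $\pi^*$ is uniform on $(\{1\}\times(I_3\cup I_5))\cup(\{2\}\times I_{-8})$;
- $\rho_1$ equals $1/3$ on $I_3$ and $2/3$ on $I_5$, and $\rho_2$ is uniform on $I_{-8}$;
- $r_m(z,\cdot)$ is the conditional density of $Z$ given $M=m$, so that every proposal is accepted.

Under either sampler, $\lfloor Z_k\rfloor$ is a Markov chain on the states $3,5,-8$ with uniform stationary law. In this order, the transition matrices are

$$
T_{\mathrm{FCC}}=\begin{pmatrix}3/4&0&1/4\\0&3/5&2/5\\1/4&2/5&7/20\end{pmatrix},\qquad
T_{\mathrm{MCC}}=\begin{pmatrix}3/8&3/8&1/4\\3/10&3/10&2/5\\13/40&13/40&7/20\end{pmatrix}.
$$

Take $f(m,z)=\lfloor z\rfloor$, that is, the centred vector $f=(3,5,-8)$. Both matrices are irreducible and aperiodic. By (2), the asymptotic variance under either matrix $T$ is $2\langle f,g\rangle-\|f\|^2$, where $g$ solves $g-Tg=f$.

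| Sampler | Solution $g$ | Asymptotic variance |
|---|---|---|
| FCC | $(12,\ 25/2,\ 0)$ | $33$ |
| MCC | $(159/13,\ 161/13,\ 0)$ | $33+1/13$ |

Here refreshing strictly increases the asymptotic variance. The only step in the proof of Theorem 3 that fails for this $f$ is the equality $f(\check Y_k)=f(Y_k)$.

## 6 Conclusion

The ordering of the MCC and FCC samplers follows from the exchangeability of a single FCC transition, identity (1) and the triangle inequality. The same argument gives the finite-sample bound (8) for any refreshment that preserves the target and the index.

For functions of both components the ordering can fail, but Theorem 1 still applies. The estimator $S_N(f)/(2N)$, which records the state both before and after each FCC transition, has variance at most $1/N$ times the FCC asymptotic variance of $f$.
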